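\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fit}{\mathsf{Fit}}
\newcommand{\Basis}{\mathsf{Basis}}

\title{Clustered Federated Learning Is Generically No Harder\\ Than Training One Global Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In clustered federated learning, users belong to $k$ unknown groups and each group needs its own model. We ask whether this problem reduces to ordinary single-model training when the model class is arbitrary, no initialization is given, and each user has only a few samples. The answer depends on the sizes of the clusters. For regression with a common input distribution, suppose that the sizes are perturbed by an inverse-polynomial random amount. Then $\widetilde{O}(k^2)$ calls to any procedure that can fit a global model, with \emph{three samples per user}, produce $k$ features whose span approximates every cluster's model. The reduction runs in polynomial time and needs no convexity, separation or linear independence. If instead the sizes are exactly equal, then for classes of VC dimension $d$ and $n$ samples per user, with $\log k\le n\ll d$, the worst-case number of calls to an empirical risk minimization oracle is $k^{\Theta(d/n)}$. Finally, we treat arbitrary bounded losses, distributions and cluster sizes under a non-degeneracy condition. There, a single model on which the clusters have slightly different losses is a sufficient initialization, again with three samples per user.
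\end{abstract}

\section{Introduction}\label{sec:intro}

Federated learning (FL) trains models on data that remain on users' devices. Users differ from one another and each holds little data, so a single global model and purely local models can both perform poorly. Clustered FL lies between the two: the users fall into $k$ unknown groups, and one model is learned for each group.

\citet{ghosh2020} proposed the Iterative Federated Clustering Algorithm (IFCA), in which each user joins the model with the smallest local loss and each model is then trained by the users who joined it. Much of its appeal is that it only needs to evaluate and train models. It therefore applies to neural networks, where distances between parameters mean little, and in experiments it succeeds there from a random start. Its theory is much narrower. The loss must be strongly convex, and each initial model must be within half the minimum separation of its target. The later guarantees known to us that avoid such a start either exploit linear structure, or need each user to compute an informative model or gradient alone.

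This leaves open the question that the experiments raise. \emph{If we can train one model from some class, can we learn all $k$ clusters, even though every user has far too few samples to learn alone?} We treat the training procedure as a black box and prove three results.

\begin{enumerate}
\item \textbf{For generic cluster sizes, no initialization is needed} (Theorem~\ref{thm:cold}). Let the clusters share an input distribution and have arbitrary bounded regression functions. Perturb their sizes by a random relative amount of at most $\sigma$. Then $\widetilde O(k^2)$ training calls and three samples per user give a shared representation of dimension at most $k$, on which every cluster's model is approximately linear. The overhead is polynomial, including in $k$ and $1/\sigma$. Only the sizes are perturbed; the models are worst-case.

\item \textbf{For equal cluster sizes, random restarts are optimal} (Theorem~\ref{thm:lower}). Even with an exact empirical risk minimization (ERM) oracle, noiseless labels and any number of users, $k^{\Omega(d/n)}$ oracle calls are needed in the worst case. Here $d$ is the VC dimension and $n$ is the number of samples per user. Restarts match this up to the constant in the exponent.

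\item \textbf{A very weak initialization can be amplified} (Theorem~\ref{thm:weak}). Allow any bounded loss, distributions and sizes, subject to a non-degeneracy condition. Suppose that we have one model whose $k$ population losses differ pairwise by $\gamma$. Then all $k$ models can be learned with three samples per user and overhead polynomial in $k/\gamma$. The analysis of IFCA needs order $1/\gamma^2$ samples per user to exploit a loss gap of $\gamma$.
\end{enumerate}

Our algorithms do not assign users to clusters during training. A user multiplies the label of one sample by a score computed from two other samples. Training on these labels applies a hidden linear operator to a known function, and repeating this builds a Krylov subspace. The difficulty is to show that the process cannot stall, even approximately, before it has found every model. We do so by choosing, for each cluster, an operator that does not depend on that cluster's size. We then control its spectrum with tools from the theory of random Schr\"odinger operators.

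These results are complexity-theoretic. The polynomial in Theorem~\ref{thm:cold} has large degree, and we report no experiments.

\paragraph*{Notation}
We write $[k]=\{1,\dots,k\}$ and assume $k\ge2$. The symbol $\|\cdot\|$ denotes the norm of the Hilbert space at hand, or the operator norm. The operator $h\otimes h$ maps $u$ to $\ip{h}{u}h$. For a subspace $V$, the orthogonal projection onto $V$ is $\Pi$, and $\Pi'=I-\Pi$. Logarithms are natural unless a base is shown, $\widetilde O$ hides logarithmic factors, and $c$ denotes a positive universal constant.

\section{Related Work}\label{sec:related}

\subsection{Clustered Federated Learning and Initialization}
The clustered formulation appears in \citet{sattler2019}, \citet{mansour2020} and \citet{ghosh2020}. Like us, \citet{sattler2019} begin by training a global model. They then split the users by the directions of their individual gradients. \citet{harsh2022} remove the initialization of IFCA by clustering locally trained models, which requires those models to be accurate. \citet{sinha2026} study initializations from which hard assignment collapses.

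Much more is known for mixtures of linear regressions. \citet{kong2020} estimate the span of the regression vectors from users with two samples each, and finish with a few users who have more data. Corollary~\ref{cor:models} follows their plan. \citet{su2022} obtain global convergence in the federated setting, \citet{jain2023} allow heterogeneous and heavy-tailed inputs, and \citet{dkklp2025} use higher moments to reduce the batch size. Polynomial-time results with one sample per user appear in \citet{dk2024} and in arXiv:2612.50967. These algorithms compute moments in an explicit feature space. A general model class offers no such space, and Theorem~\ref{thm:lower} shows that even the subspace step can then be exponentially hard.

\subsection{Latent Variable Problems}
The samples of one user are conditionally independent views of its cluster identity. \citet{blum1998} showed that two such views and a noise-tolerant learner turn a weak binary predictor into a strong one. This is the closest precedent for Theorem~\ref{thm:weak}, which obtains such an amplification for $k$ clusters at a cost polynomial in $k$. Using a regression routine to apply a conditional expectation operator goes back to \citet{breiman1985}. The last step of Algorithm~\ref{alg:weak} is the three-view spectral method \citep{ahk2012}, which was extended to kernels by \citet{song2014} and applied to losses by \citet{steinhardt2016}. \citet{tosh2021} learn representations with a learner for functions of \emph{pairs} of samples, which is a stronger primitive than ours.

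Our perturbation model is an instance of smoothed analysis \citep{spielman2004}. Smoothed analyses of mixtures usually perturb the components \citep{bhaskara2014}, whereas we perturb only their weights. Lemma~\ref{lem:nostall} uses spectral averaging \citep{wegner1981,simon1986}, together with the interlacing argument by which \citet{cgk2009} prove the estimate of \citet{minami1996}. Lower bounds against optimization oracles are known in online learning \citep{hazan2016}. Ours uses the head and tail decomposition of Rademacher sums from \citet{ms1990}.

\section{Problem Formulation}\label{sec:formulation}

There are $k$ unknown distributions $\D_1,\dots,\D_k$ and unknown proportions $\pi_1,\dots,\pi_k$. Each of $m$ workers independently draws a hidden cluster identity $j\sim\pi$, and then $n$ i.i.d.\ samples $z^1,\dots,z^n$ from $\D_j$. A center machine coordinates the workers. We consider two settings.

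In the \emph{regression setting}, $z=(x,y)\in\X\times[-1,1]$, the input $x$ has distribution $\mu$, and $\Hc$ is an arbitrary class of functions $\X\to[-1,1]$, closed under negation. Norms and inner products of functions are those of $L^2(\mu)$. Cluster $j$ has regression function $h_j\in\Hc$. The best global model under squared loss is $\bar h=\sum_j\pi_jh_j$, which lies in
\[
\Hc_k=\Big\{\sum_{j=1}^k c_jg_j:\ g_j\in\Hc,\ \sum_j|c_j|\le1\Big\}.
\]
For neural networks, members of $\Hc_k$ are networks that are $k$ times wider. Our black box is any procedure that can fit such a model.

\begin{definition}\label{def:reg}
A \emph{regression learner} receives $N(\alpha,\delta)$ i.i.d.\ examples $(x,y)\in\X\times[-1,1]$, where $x\sim\mu$ and $\E[y\mid x]=g(x)$ for some $g\in\Hc_k$. With probability at least $1-\delta$, it returns a function within distance $\alpha$ of $g$.
\end{definition}

In the \emph{general setting}, $f(\theta;z)\in[-1,1]$ is an arbitrary loss on an arbitrary set of models $\Theta$. The goal is to minimize each population loss $F^j(\theta)=\E_{z\sim\D_j}f(\theta;z)$.

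\begin{definition}\label{def:wl}
A \emph{weighted learner} receives $N(\alpha,\delta)$ i.i.d.\ pairs $(z,w)$ with $w\in[-1,1]$. With probability at least $1-\delta$, it returns a model that minimizes $\E[wf(\theta;z)]$ up to additive error $\alpha$.
\end{definition}

The weights may be negative. In binary classification, a negative weight amounts to a flipped label. Our algorithms use the returned models only by evaluating them.

An \emph{ERM oracle} for $\Hc$ takes a finitely supported $w:\X\to\R$ and returns some $h\in\Hc$ maximizing $\sum_xw(x)h(x)$. If $\Hc$ has pseudo-dimension $d$, then least squares over its convex hull is a regression learner with $N=O((d+\log\frac1\delta)/\alpha^4)$. The Frank--Wolfe method implements it with $O(\alpha^{-2})$ oracle calls \citep{jaggi2013}. Similarly, weighted ERM is a weighted learner with $N=O((d+\log\frac1\delta)/\alpha^2)$ when the loss class has pseudo-dimension $d$.

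\section{Algorithm}\label{sec:algo}

We first describe a baseline, then the main algorithm, and then its variant for general losses.

\subsection{Random Restarts}\label{sec:restarts}
Choose $\lceil N/n\rceil$ workers and train a model on their pooled data. With probability $\pi_j^{\lceil N/n\rceil}$ they all come from cluster $j$, and in that case the learner recovers $h_j$. For equal proportions and constant accuracy, $k^{O(1+d/n)}$ repetitions therefore give a list that contains a good model for every cluster. When $n\ge N$, this is the local training step of one-shot clustering. When $n$ is constant, its cost is exponential in $d$.

\subsection{Relabel and Refit}\label{sec:rar}
The algorithm uses two subroutines, each run on fresh workers.

$\Fit(w,\alpha)$ takes a function $w(z^1,z^2)$ with a known bound $|w|\le B$, where $B\ge1$. Each worker forms the example $(x^3,\,w(z^1,z^2)y^3/B)$. The regression learner is run with accuracy $\alpha/B$, and its output is multiplied by $B$ and clipped to $[-1,1]$. Since $x^3$ is independent of the cluster identity, the result estimates
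\begin{equation}\label{eq:fit}
\sum_j\pi_j\,\E[w\mid j]\,h_j .
\end{equation}
Its error is at most $\alpha$ whenever the learner succeeds and $|\E[w\mid j]|\le1$ for all $j$.

$\Basis(G,\tau,\zeta)$ takes a list $G=(g_i)$ of bounded functions. It computes a symmetric empirical estimate of their Gram matrix, with operator norm error at most $\zeta\tau^2$. For each eigenvalue $\lambda\ge\tau^2$ of the estimate, with unit eigenvector $v$, it returns $\lambda^{-1/2}\sum_iv_ig_i$. It keeps at most $k$ functions. If $G$ has at most $r$ members, each bounded by $1$, then the outputs are bounded by $\sqrt r/\tau$.

Given $\tau\in(0,1]$, we always set
\begin{equation}\label{eq:T}
T=\lceil4k\log_2(2k/\tau)\rceil,\qquad r=1+2kT.
\end{equation}

\begin{algorithm}[ht]
\caption{Relabel and Refit}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $k,\varepsilon,\gamma,\tau$. Put $\tau'=\varepsilon\tau/8$ and $\alpha=\tau'/(2\sqrt r)$.
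\STATE train the global model $g_0\leftarrow\Fit(1,\gamma/2)$, and set $\phi(x,y)=y\,g_0(x)$
\STATE train it again, more accurately: $G\leftarrow(\Fit(1,\alpha))$
\FOR{$t=1,\dots,T$}
\FOR{each $u$ in $\Basis(G,\tau,\varepsilon)$, computed at the start of the round}
\STATE append $\Fit\big(\tfrac12y^1u(x^1),\alpha\big)$ and $\Fit\big(\tfrac12y^1u(x^1)\phi(z^2),\alpha\big)$ to $G$
\ENDFOR
\ENDFOR
\RETURN $\Basis(G,\tau',\varepsilon)$
\end{algorithmic}
\end{algorithm}

We call a function $\phi$ of one sample, with values in $[-1,1]$, a \emph{probe}, and we write $\phi_j=\E_{\D_j}\phi$. By \eqref{eq:fit}, line 5 of Algorithm~\ref{alg:main} estimates $Cu/2$ and $C_\phi u/2$, where
\[
C=\sum_j\pi_j\,h_j\otimes h_j,\qquad C_\phi=\sum_j\pi_j\phi_j\,h_j\otimes h_j .
\]
Thus the loop starts from the global model and closes it under two operators. The reason for training the global model twice is that the probe is then built from a limited sample. The cluster sizes remain slightly random conditionally on the probe, and the proof uses this remaining randomness.

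\subsection{Implementation for General Losses}\label{sec:general_algo}
In the general setting the probe is an input, and it serves as the initialization. For example, it can be the loss $f(\theta^{(0)};\cdot)$ of one model. The list now consists of loss functions, and $\Basis$ uses the inner product $\E[g(z^1)g'(z^2)]$, where both samples come from one worker. To \emph{train with weight $w$} means to run the weighted learner on the pairs $(z^3,w(z^1,z^2))$, rescaled as in $\Fit$, so that $\E[wf(\theta;z^3)]$ is minimized to within $\zeta$.

\begin{algorithm}[ht]
\caption{Reweight and Refit}\label{alg:weak}
\begin{algorithmic}[1]
\REQUIRE $k,\tau,\zeta$ and a probe $\phi$.
\STATE let $G$ contain only the constant function $1$
\FOR{$t=1,\dots,T$}
\STATE $(u_1,\dots,u_q)\leftarrow\Basis(G,\tau,\zeta)$
\STATE estimate $J_{ss'}=\E[u_s(z^1)u_{s'}(z^2)\phi(z^3)]$ by a symmetric $\widehat J$ with $\|\widehat J-J\|\le\zeta$
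\STATE \textbf{if} $q=k$, exit the loop
\STATE for $s\in[q]$, let $w_s=\phi(z^1)u_s(z^2)-\sum_{s'}\widehat J_{ss'}u_{s'}(z^2)$
\STATE train with each weight $w_s$ and $-w_s$, and append the losses of the resulting models to $G$
\ENDFOR
\STATE for each vector $v$ of an orthonormal eigenbasis of $\widehat J$, train with weight $\pm\sum_sv_su_s(z^1)$, using the sign that makes its estimated mean positive
\RETURN the $k$ models from the last step
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}\label{sec:theory}

Throughout, the class, the distributions $\D_j$ and the learner are fixed before any random draw. Each learner call and each estimate uses enough fresh workers for a union bound over all of them.

\subsection{Regression Models with Squared Loss}\label{sec:regression}

\begin{assumption}\label{asm:reg}
Under $\D_j$ we have $x\sim\mu$, $y\in[-1,1]$ and $\E[y\mid x]=h_j(x)$, with $h_j\in\Hc$.
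\end{assumption}

\begin{assumption}\label{asm:smooth}
Let $(p_1,\dots,p_k)$ be an arbitrary probability vector with all $p_j\ge p$, and let $\sigma\in(0,1]$. The proportions are $\pi_j=a_j/\sum_la_l$, where the $a_j$ are independent and uniform on $[p_j,(1+\sigma)p_j]$.
\end{assumption}

The proportions are drawn once and then stay fixed. The algorithm knows only $k$, $p$ and $\sigma$. Given $\varepsilon,\delta\in(0,\frac12]$, set
\begin{equation}\label{eq:params}
\nu=\frac{\varepsilon p}{8},\quad
\gamma=\frac{\delta\sigma p\nu^2}{8k^2},\quad
m_0=N\Big(\frac\gamma2,\delta\Big),\quad
\Lambda=\frac{m_0+1/\sigma}{p},\quad
\tau=\frac{\varepsilon\delta^2\gamma\nu^2}{3\cdot10^5\,k^7\Lambda^2}.
\end{equation}

\begin{theorem}\label{thm:cold}
Suppose that Assumptions~\ref{asm:reg} and~\ref{asm:smooth} hold. Algorithm~\ref{alg:main} makes $O(k^2\log(k/\tau))$ calls to the regression learner, and uses at most three samples from each of
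\[
m\le m_0+r\,N\Big(\frac{\varepsilon\tau^2}{16r},\frac{\delta}{2r}\Big)+\poly(1/\tau)
\]
workers. With probability at least $1-4\delta$, it returns $q\le k$ functions $u_1,\dots,u_q$ whose Gram matrix is within $\varepsilon$ of the identity in operator norm, and
\[
\dist\big(h_j,\ \mathrm{span}(u_1,\dots,u_q)\big)\le\varepsilon\qquad\text{for every }j\in[k].
\]
\end{theorem}

The proof is in Appendix~\ref{prf:cold}. Suppose that the learner runs, and its models can be evaluated, in time $\poly(d,1/\alpha,1/\delta)$ for some size parameter $d$. Then the number of workers and the total running time are $\poly(d,k,1/\varepsilon,1/\delta,1/p,1/\sigma)$. The functions $h_j$ may be arbitrarily close together or linearly dependent.

The output is a shared representation with cluster-specific linear heads. This is the weight sharing architecture that \citet{ghosh2020} proposed without an analysis. Fitting a head requires no further calls to the learner, and its sample size does not depend on $\Hc$.

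\begin{corollary}\label{cor:models}
Condition on the event in Theorem~\ref{thm:cold}.
\begin{enumerate}
\item[(a)] A fresh worker in cluster $j$ with $n$ samples can compute $\widehat h$ with $\E\|\widehat h-h_j\|^2\le4\varepsilon^2+3k/n$.
\item[(b)] Suppose that $K=\lceil\frac4p\log\frac k\delta\rceil$ fresh workers have at least $k/\varepsilon^2$ samples each. With probability at least $1-\delta$, their $K$ models include one within $4\varepsilon$ of each $h_j$. Any further worker with $n$ samples that selects the model of smallest local squared loss then has $\E\|\widehat h-h_j\|^2=O(\varepsilon^2+\log K/n)$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{prf:models}. The selection rule in (b) is the assignment step of IFCA.

\subsection{General Loss Functions}\label{sec:general}

We now drop Assumptions~\ref{asm:reg} and~\ref{asm:smooth}. The clusters may have different input distributions and equal sizes, and the model class may be misspecified. In exchange, we assume that the losses distinguish any two mixtures of the clusters.

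\begin{assumption}\label{asm:rank}
There is $\Delta\in(0,1]$ such that, for every $v\in\R^k$,
\[
\max\Big\{\Big|\sum_jv_j\Big|,\ \sup_\theta\Big|\sum_jv_jF^j(\theta)\Big|\Big\}\ge\Delta\sum_j|v_j|.
\]
\end{assumption}

For $k=2$ this is just separation: it holds whenever $|F^1(\theta)-F^2(\theta)|\ge4\Delta$ for some $\theta$. For larger $k$ it is a full rank condition. The algorithm does not know which models witness it.

\begin{theorem}\label{thm:weak}
Suppose that Assumption~\ref{asm:rank} holds, that all $\pi_j\ge p$, and that the probe satisfies $|\phi_j-\phi_l|\ge\gamma$ for all $j\ne l$, where $\gamma\in(0,1]$. For $\varepsilon,\delta\in(0,\frac12]$, run Algorithm~\ref{alg:weak} with
\[
\tau=\frac{\Delta\sqrt p}{8k},\qquad\zeta=\frac{\varepsilon\gamma\Delta p}{160k^2}.
\]
It makes at most $2r=O(k^2\log(k/\tau))$ calls to the weighted learner, and uses at most three samples from each of
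\[
m\le2r\,N\Big(\frac{\zeta\tau}{3k\sqrt r},\frac{\delta}{4r}\Big)+\poly(1/\zeta)\log\frac1\delta
\]
workers. With probability at least $1-\delta$, its outputs can be ordered so that $F^j(\widehat\theta_j)\le\inf_\theta F^j(\theta)+\varepsilon$ for every $j\in[k]$.
\end{theorem}

The proof is in Appendix~\ref{prf:weak}. The probe need not come from a model that is good for any cluster. An initialization in the style of IFCA supplies one. Suppose that $F^j(\theta_j^{(0)})\le F^j(\theta_l^{(0)})-\gamma'$ for all $l\ne j$, and let $\phi=\frac1k\sum_i\xi_if(\theta_i^{(0)};\cdot)$ with independent $\xi_i$ uniform on $[-1,1]$. In $\phi_j-\phi_l$, the coefficient of $\xi_j$ or of $\xi_l$ has magnitude at least $\gamma'/k$. A union bound shows that $\gamma=\delta\gamma'/k^3$ is valid with probability at least $1-\delta$.

The global model also supplies a probe. This gives a second guarantee without initialization, in which no worker needs more than three samples and $m$ is linear in $d$.

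\begin{corollary}\label{cor:linear}
Suppose that Assumptions~\ref{asm:reg}--\ref{asm:rank} hold and that $\|h_j-h_l\|\ge\Delta$ for $j\ne l$. Suppose that both learners are available, with $N(\alpha,\delta)\le d\cdot\poly(1/\alpha,1/\delta)$. Then $\varepsilon$-optimal models for all clusters can be learned with probability at least $1-3\delta$, from $d\cdot\poly(k/(\varepsilon\delta\sigma p\Delta))$ workers with three samples each.
\end{corollary}

\subsection{Equal Cluster Sizes}\label{sec:lower}

The next theorem shows that some asymmetry is necessary. The algorithm may use unlimited computation and sees all the data. It accesses $\Hc$ only through an ERM oracle, which returns the complete table of values of a maximizer.

\begin{theorem}\label{thm:lower}
Let $k$ be even, $n\ge\log k$, $d\ge10$, and let $m,K,Q\ge1$ be arbitrary. There is a finite set $\X$, with $\mu$ uniform, for which the following holds. Consider any randomized algorithm that makes at most $Q$ oracle calls and outputs a subspace $V$ of dimension at most $K$. There are a class $\Hc\subseteq\{\pm1\}^{\X}$ of size at most $2^{d+1}+k$, an ERM oracle for it, and functions $h_1,\dots,h_k\in\Hc$ such that, with $\pi_j=1/k$ and noiseless labels,
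\[
\Prob\Big(\dist(h_j,V)\le\tfrac12\text{ for some }j\Big)\le\frac1{10}+2Q\,k^{1-d/(1080n)} .
\]
\end{theorem}

The proof is in Appendix~\ref{prf:lower}. Since $K$ is arbitrary, the theorem covers lists of models and personalized models as well as representations. In particular, it applies to IFCA with any number of restarts, when its models are initialized and refitted by the oracle. Together with Section~\ref{sec:restarts}, it shows that the worst-case oracle complexity is $k^{\Theta(d/n)}$ for $\log k\le n\le cd$. For the same classes with perturbed sizes, Theorem~\ref{thm:cold} needs only $\poly(d,k,1/\sigma)$ ERM calls.

Two further consequences follow. For $k=2$, the hard instance satisfies Assumption~\ref{asm:rank} with $\Delta=1$ for the loss $-yh(x)$, so the probe in Theorem~\ref{thm:weak} cannot be omitted. Also, when $p_j=1/k$, Assumption~\ref{asm:smooth} gives $|k\pi_j-1|\le\sigma$. By Pinsker's inequality, the perturbation changes the law of the data by at most $\sigma\sqrt{m/2}$ in total variation. An efficient reduction therefore needs $m\ge c/\sigma^2$, so a polynomial dependence on $1/\sigma$ is unavoidable.

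\section{Conclusions and Future Work}
For regression with a common input distribution, clustered FL reduces in polynomial time to training a global model once the cluster sizes are slightly perturbed. At equal sizes, no efficient black-box reduction exists. For general non-degenerate losses, any inverse-polynomial gap between the clusters' losses can be amplified. We do not know whether two samples per worker suffice in Theorem~\ref{thm:cold}, whether its number of workers can be made linear in $d$, or whether it extends to misspecified classes and cluster-dependent input distributions.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:cold}}\label{prf:cold}

Let $W=\mathrm{span}(h_1,\dots,h_k)$ and $S=\sum_ja_j\in[1,2]$. Define
\[
b=\sum_ja_jh_j=S\bar h,\qquad
M_l=\sum_ja_j(\phi_j-\phi_l)\,h_j\otimes h_j=S(C_\phi-\phi_lC).
\]
For a fixed probe, $M_l$ does not depend on $a_l$. We use three lemmas, proved in the subsections below.

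\paragraph{The global model is a probe.}
\begin{lemma}\label{lem:probe}
Let $\nu\in(0,1]$, and define $\gamma,m_0,\Lambda$ from $\nu$ as in \eqref{eq:params}. With probability at least $1-2\delta$, the probe in line 1 satisfies
\begin{equation}\label{eq:gap}
|\phi_j-\phi_l|\ge\gamma\quad\text{whenever}\quad\|h_j-h_l\|\ge\nu.
\end{equation}
Let $\mathcal F$ consist of the identities and data of the workers used in line 1, together with the learner's randomness in that call. Conditionally on $\mathcal F$ and on $(a_i)_{i\ne j}$, the variable $a_j$ has a density bounded by $\Lambda$.
\end{lemma}

\paragraph{Nearly invariant subspaces contain every model.}
\begin{lemma}\label{lem:nostall}
Let $\nu=\varepsilon p/8$, and fix numbers $\phi_j$ satisfying \eqref{eq:gap}. Let $a$ be a random vector with $a_j\ge p$ and $\sum_ja_j\le2$. Suppose that each coordinate has conditional density at most $\Lambda$ given the others, where $\Lambda\ge1/p$. Put
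\[
\eta=\frac{\varepsilon\delta^2\gamma\nu^2}{5000\,k^6\Lambda^2}.
\]
With probability at least $1-\delta$, the following holds simultaneously for all finite-dimensional subspaces $V\subseteq L^2(\mu)$ and all $l\in[k]$: if $\|\Pi'b\|\le\eta$ and $\|\Pi'M_l\Pi\|\le\eta$, then $\|\Pi'h_l\|\le\varepsilon/2$.
\end{lemma}

\paragraph{The loop reaches a nearly invariant subspace.}
\begin{lemma}\label{lem:basis}
Let $W$ be a subspace of dimension at most $k$ in a Hilbert space. Let $G=(g_i)$ consist of at most $r$ vectors of norm at most $1$, each within $\tau/(2\sqrt r)$ of $W$. Write $Av=\sum_iv_ig_i$. Suppose that $\zeta\le\frac12$ and that the estimate in $\Basis(G,\tau,\zeta)$ has its required accuracy. Let $U$ be the linear map whose columns are the outputs, and let $V$ be its range.
\begin{enumerate}
\item[(a)] At most $k$ eigenvalues pass the threshold, and $\|U^*U-I\|\le\zeta$. Hence also $\|UU^*-\Pi\|\le\zeta$.
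\item[(b)] We have $\dist(Av,V)\le2\tau\|v\|$ for all $v$. Every $u\in V$ equals $Av$ for some $v$ with $\|v\|\le\sqrt2\|u\|/\tau$.
\item[(c)] Let $G_1\subseteq\dots\subseteq G_{T+1}$ be such lists, with $T,r$ as in \eqref{eq:T}, and let $V_1,\dots,V_T$ be the corresponding subspaces. Then some round $t\le T$ is \emph{quiet}, meaning that every member of $G_{t+1}$ is within $4\tau$ of $V_t$.
\end{enumerate}
\end{lemma}

\paragraph{Combining the lemmas.}
The probe, and therefore the event \eqref{eq:gap}, is determined by $\mathcal F$. By Lemma~\ref{lem:probe}, we may apply Lemma~\ref{lem:nostall} conditionally on $\mathcal F$ whenever \eqref{eq:gap} holds. Its conclusion thus holds with probability at least $1-3\delta$. That conclusion covers all subspaces, including those that the algorithm later finds adaptively.

After line 1 there are at most $r$ learner calls. We may take $B=\sqrt r/\tau$ in each, so the required accuracy is $\alpha/B=\varepsilon\tau^2/(16r)$. We give each call failure probability $\delta/(2r)$. By Hoeffding's inequality, $\poly(1/\tau)$ workers make all Gram estimates accurate with probability at least $1-\delta/2$. Assume from now on that none of these steps fails.

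By induction, every member of $G$ is within $\alpha$ of its target, which lies in $W$. Indeed, Lemma~\ref{lem:basis}(a) gives $\|u\|\le\sqrt{3/2}$ for each basis function, so the weights in line 5 satisfy $|\E[w\mid j]|\le1$.

Let $t$ be a quiet round, with basis $(u_s)$ and span $V$. Then $Cu_s/2$ and $C_\phi u_s/2$ are within $4\tau+\alpha\le5\tau$ of $V$. A unit vector of $V$ is a combination of the $u_s$ whose coefficients have $\ell_1$ norm at most $\sqrt{2k}$. Therefore
\[
\|\Pi'C\Pi\|,\ \|\Pi'C_\phi\Pi\|\le15\sqrt k\,\tau,\qquad\text{and so}\qquad\|\Pi'M_l\Pi\|\le60\sqrt k\,\tau\le\eta .
\]
The first member of $G$ estimates $\bar h$, so Lemma~\ref{lem:basis}(b) gives $\|\Pi'b\|\le2(\alpha+2\tau)\le\eta$. Lemma~\ref{lem:nostall} now gives $\|\Pi'h_l\|\le\varepsilon/2$ for every $l$.

By Lemma~\ref{lem:basis}(b), $\Pi h_l$ is a combination of members of the final list, with coefficient norm at most $\sqrt2/\tau$. Since $\alpha=\tau'/(2\sqrt r)$, parts (a) and (b) also apply to the last call of $\Basis$, with threshold $\tau'$. They show that $\Pi h_l$ is within $2\sqrt2\,\tau'/\tau\le\varepsilon/2$ of the returned span, and that the returned functions have the stated Gram matrix. \qed

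\subsection{Proof of Lemma~\ref{lem:probe}}
Fix $j,l$ with $\|h_j-h_l\|\ge\nu$. The quantity $\ip{b}{h_j-h_l}$ is linear in $a$. The coefficients of $a_j$ and $a_l$ differ by $\|h_j-h_l\|^2$, so one of them has magnitude at least $\nu^2/2$. The coordinates of $a$ are independent, with densities at most $1/(\sigma p)$. Hence
\[
\Prob\big(|\ip{b}{h_j-h_l}|\le4\gamma\big)\le\frac{16\gamma}{\sigma p\nu^2}=\frac{2\delta}{k^2}.
\]
With probability at least $1-\delta$, all such pairs therefore satisfy $|\ip{\bar h}{h_j-h_l}|\ge2\gamma$. With probability at least $1-\delta$, we have $\|g_0-\bar h\|\le\gamma/2$. Since $\phi_j-\phi_l=\ip{g_0}{h_j-h_l}$ and $\|h_j-h_l\|\le2$, these two events imply \eqref{eq:gap}.

Let $n_i$ be the number of workers in line 1 that belong to cluster $i$. As a function of $a$, the likelihood of $\mathcal F$ is proportional to $S^{-m_0}\prod_ia_i^{n_i}$. Thus the conditional density $\psi$ of $a_j$, on its interval of support, satisfies
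\[
|\psi'/\psi|=|n_j/a_j-m_0/S|\le m_0/p.
\]
This interval has length at least $\sigma p$. It follows that $\max\psi\le\min\psi+\int|\psi'|\le1/(\sigma p)+m_0/p=\Lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:nostall}}
We need two facts about eigenvectors. The first is spectral averaging, and we include its standard proof.

\begin{lemma}\label{lem:average}
Let $M_0$ be self-adjoint on a finite-dimensional space containing $h$. Let $P_t$ be the spectral projection of $M_0+t\,h\otimes h$ onto $[x-\omega,x+\omega]$. Then $\int_\R\|P_th\|^2\,dt\le2\pi\omega$.
\end{lemma}
\begin{proof}
Assume $h\neq0$, and let $R_t=\ip{h}{(M_0+t\,h\otimes h-x-i\omega)^{-1}h}$. Expanding in eigenvectors gives $\mathrm{Im}\,R_t\ge\|P_th\|^2/(2\omega)$ and $\mathrm{Im}\,R_0>0$. The Sherman--Morrison formula gives $R_t=1/(t+1/R_0)$. Write $1/R_0=u-iv$ with $v>0$. Then $\mathrm{Im}\,R_t=v/((t+u)^2+v^2)$, whose integral is $\pi$.
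\end{proof}

\begin{lemma}\label{lem:isolated}
Let $M$ be bounded and self-adjoint. Let $e$ be a unit eigenvector whose eigenvalue $\lambda$ is simple and at distance at least $\omega$ from the rest of the spectrum. If $\|\Pi'M\Pi\|\le\eta$, then for every vector $b$,
\[
|\ip{b}{e}|\cdot\|\Pi'e\|\le\|\Pi'b\|+2\|b\|\eta/\omega .
\]
\end{lemma}
\begin{proof}
The commutator $M\Pi'-\Pi'M=\Pi M\Pi'-\Pi'M\Pi$ has norm at most $\eta$. Hence $\|(M-\lambda)\Pi'e\|\le\eta$. Write $\Pi'e=se+e'$ with $s\ge0$ and $e'\perp e$. The spectral gap gives $\|e'\|\le\eta/\omega$. From $\ip{\Pi'b}{e}=s\ip{b}{e}+\ip{b}{e'}$ we obtain $s|\ip{b}{e}|\le\|\Pi'b\|+\|b\|\eta/\omega$. The claim follows because $\|\Pi'e\|\le s+\eta/\omega$.
\end{proof}

Set
\[
\omega=\frac{\delta\gamma\nu^2}{26k^3\Lambda}\le1,\qquad\kappa=\frac{\delta}{4k^2\Lambda}\le p .
\]
Fix $l$ and consider the restriction of $M_l$ to $W$. Call an eigenvalue \emph{isolated} if it is simple and is farther than $\omega$ from zero and from all other eigenvalues. Let $e_1,e_2,\dots$ be unit eigenvectors for the isolated eigenvalues; there are at most $k$. Let $P$ be the projection onto the sum of the remaining eigenspaces in $W$. Call $j$ \emph{far} if $\|h_j-h_l\|\ge\nu$, and \emph{near} otherwise. In particular, $l$ is near.

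\paragraph{Far models have little mass in the range of $P$.}
Fix a far $j$ and condition on $(a_i)_{i\neq j}$. Then $M_l=M_0+t\,h_j\otimes h_j$, where $M_0$ is fixed and $t=a_j(\phi_j-\phi_l)$ has density at most $\Lambda/\gamma$. By interlacing, an eigenvalue of $M_0$ lies between any two consecutive eigenvalues of $M_l$, counted with multiplicity. Every non-isolated eigenvalue of $M_l$ is therefore within $\omega$ of one of at most $k+1$ fixed points, namely zero and the eigenvalues of $M_0$. Lemma~\ref{lem:average} gives
\[
\E\|Ph_j\|^2\le(k+1)\cdot2\pi\omega\cdot\frac\Lambda\gamma\le\frac{\delta\nu^2}{2k^2}.
\]
By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:far}
\|Ph_j\|\le\nu\qquad\text{for all $l$ and all $j$ far from $l$.}
\end{equation}

\paragraph{The vector $b$ overlaps every isolated eigenvector that $h_l$ overlaps.}
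Condition on $(a_i)_{i\ne l}$. This fixes $M_l$ and the vectors $e_s$. Now $\ip{b}{e_s}$ is an affine function of $a_l$ with slope $\ip{h_l}{e_s}$. Thus $|\ip{b}{e_s}|<\kappa|\ip{h_l}{e_s}|$ has probability at most $2\kappa\Lambda$. By a union bound, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:overlap}
|\ip{b}{e_s}|\ge\kappa\,|\ip{h_l}{e_s}|\qquad\text{for all $l$ and $s$.}
\end{equation}

\paragraph{Bound on $\|\Pi'h_l\|$.}
Assume \eqref{eq:far} and \eqref{eq:overlap}, and let $V$ satisfy the hypotheses. The operator $M_l$ vanishes on $W^\perp$, so its isolated eigenvalues are also isolated in $L^2(\mu)$. Since $\|b\|\le2$, Lemma~\ref{lem:isolated} gives $|\ip{b}{e_s}|\,\|\Pi'e_s\|\le5\eta/\omega$. Summing over $s$ and using \eqref{eq:overlap}, we get
\[
\|\Pi'(b-Pb)\|\le\frac{5k\eta}{\omega},\qquad\|\Pi'(h_l-Ph_l)\|\le\frac{5k\eta}{\omega\kappa}.
\]
The first bound and $\|\Pi'b\|\le\eta$ imply $\|\Pi'Pb\|\le6k\eta/\omega$. On the other hand,
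\[
Pb=\Big(\sum_{j\text{ near}}a_j\Big)Ph_l+\sum_{j\text{ near}}a_jP(h_j-h_l)+\sum_{j\text{ far}}a_jPh_j .
\]
The first coefficient is at least $p$. By \eqref{eq:far}, the last two sums together have norm at most $2\nu$. Hence $\|\Pi'Ph_l\|\le(6k\eta/\omega+2\nu)/p$. Using $\kappa\le p$, we conclude that
\[
\|\Pi'h_l\|\le\frac{2\nu}{p}+\frac{11k\eta}{\omega\kappa}=\frac\varepsilon4+\frac{1144}{5000}\,\varepsilon\le\frac\varepsilon2 .
\]
This proves Lemma~\ref{lem:nostall}. \qed

\subsection{Proof of Lemma~\ref{lem:basis}}
First ignore the cap of $k$ on the number of outputs. The matrix $U^*U-I$ is the Gram estimation error, restricted to the retained eigenvectors and scaled on both sides by factors at most $1/\tau$. Its norm is therefore at most $\zeta$. If $u=Uw$, then $\|w\|\le\sqrt2\|u\|$, which gives the second claim in (b). For the first claim, let $v'$ be the component of $v$ on the discarded eigenvectors. Then $\dist(Av,V)^2\le\|Av'\|^2\le(1+\zeta)\tau^2\|v\|^2$.

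Suppose that $\dim V>k$. Then $V$ contains a unit vector $Av$ orthogonal to $W$, with $\|v\|\le\sqrt2/\tau$. But $\dist(Av,W)\le\tau\|v\|/2<1$, a contradiction. The cap is therefore never used, and (a) and (b) follow.

For (c), let $\widetilde g$ denote the projection of $g$ onto $W$. Define operators on $W$ by
\[
\Sigma_t=\tau^2I+\sum_{g_i\in G_t}\widetilde g_i\otimes\widetilde g_i .
\]
Suppose that $g\in G_{t+1}$ satisfies $\ip{\widetilde g}{\Sigma_t^{-1}\widetilde g}\le1$. Put $w=\tau\Sigma_t^{-1}\widetilde g$ and $v_i=\ip{\widetilde g_i}{\Sigma_t^{-1}\widetilde g}$. Then $\widetilde g=\tau w+\sum_iv_i\widetilde g_i$ and $\|w\|^2+\|v\|^2\le1$. By (b),
\[
\dist(g,V_t)\le\|g-\widetilde g\|+\tau\|w\|+\Big\|\sum_iv_i(\widetilde g_i-g_i)\Big\|+2\tau\|v\|\le\frac\tau2+\tau+\frac\tau2+2\tau=4\tau .
\]
Members of $G_t$ are within $2\tau$ of $V_t$. So a round that is not quiet adds a new $g$ with $\ip{\widetilde g}{\Sigma_t^{-1}\widetilde g}>1$, and then $\det\Sigma_{t+1}\ge2\det\Sigma_t$. If no round were quiet, we would have $2^T\le(1+r/\tau^2)^k$. However, \eqref{eq:T} gives $r\le21k^3/\tau$, so $(1+r/\tau^2)^k<(2k/\tau)^{4k}\le2^T$. \qed

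\section{Proof of Corollary~\ref{cor:models}}\label{prf:models}
Let $U$ have columns $u_1,\dots,u_q$. The worker computes $\widehat v_s=\frac1n\sum_iy^iu_s(x^i)$ and sets $\widehat h=U\widehat v$. Then $\E\widehat v=U^*h_j$. Since $|y|\le1$, we have $\E\|\widehat v-U^*h_j\|^2\le\sum_s\|u_s\|^2/n\le3k/(2n)$. Also $\|UU^*h_j-h_j\|\le2\varepsilon$ and $\|U\|^2\le3/2$. The bias--variance decomposition gives (a). We may clip $\widehat h$ to $[-1,1]$ without increasing its error.

For (b), each of the $K$ workers is in cluster $j$ with probability at least $p/2$. Given this, part (a) and Markov's inequality show that its model is within $\sqrt{14}\,\varepsilon\le4\varepsilon$ of $h_j$ with probability at least $1/2$. Some cluster is missed with probability at most $k(1-p/4)^K\le\delta$. Finally, by Bernstein's inequality and a union bound, least squares selection among $K$ fixed functions $g_i$ bounded by $1$ satisfies the standard bound $\E\|\widehat h-h_j\|^2\le3\min_i\|g_i-h_j\|^2+O(\log K/n)$. \qed

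\section{Proof of Theorem~\ref{thm:weak}}\label{prf:weak}

We work in $\R^k$ with inner product $\ip{v}{v'}=\sum_j\pi_jv_jv'_j$. We identify each function of a worker's samples with its vector of conditional means given the cluster. Thus $f(\theta;\cdot)$ becomes $F(\theta)=(F^j(\theta))_j$, which has norm at most $1$, and $\Basis$ estimates exactly this inner product. Lemma~\ref{lem:basis} applies with $W=\R^k$.

Let $M=\mathrm{diag}(\phi_1,\dots,\phi_k)$, so that $J=U^*MU$ and $\|M\|\le1$. The eigenvalues of $M$ are $\gamma$-separated. Its unit eigenvector $e_j$ is the indicator of $j$ divided by $\sqrt{\pi_j}$, so $\ip{\mathbf 1}{e_j}\ge\sqrt p$.

All weights are bounded by $3k\sqrt r/\tau$, and there are at most $2kT+k\le2r$ learner calls. With the stated number of workers, all calls and estimates succeed with probability at least $1-\delta$. This includes estimating the means in line 9 to within $\sqrt p/4$. We assume this event.

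\paragraph{The loop exits with $q=k$.}
Suppose that it does not. By Lemma~\ref{lem:basis}(c), some round is quiet. Let $V$ be its span, and put $\rho_s=\Pi'Mu_s$. Since $\|UU^*-\Pi\|\le\zeta$ and $\|\widehat J-J\|\le\zeta$, we have $\|w_s-\rho_s\|\le3\zeta$. Let $\theta^+,\theta^-$ be the models trained with weights $\pm w_s$. Their loss vectors are within $4\tau$ of $V$, and $\rho_s\perp V$. Hence
\[
\sup_\theta|\ip{F(\theta)}{\rho_s}|\le\max_\pm|\ip{F(\theta^\pm)}{\rho_s}|+7\zeta\le4\tau\|\rho_s\|+7\zeta .
\]
Similarly, $\|\Pi'\mathbf 1\|\le2\tau$ gives $|\ip{\mathbf 1}{\rho_s}|\le2\tau\|\rho_s\|$. Apply Assumption~\ref{asm:rank} with $v_j=\pi_j(\rho_s)_j$, for which $\sum_j|v_j|\ge\sqrt p\,\|\rho_s\|$. We obtain $\Delta\sqrt p\,\|\rho_s\|\le4\tau\|\rho_s\|+7\zeta$, and so $\|\rho_s\|\le14\zeta/(\Delta\sqrt p)$. Therefore
\[
\|\Pi'M\Pi\|\le\eta:=\frac{20\sqrt k\,\zeta}{\Delta\sqrt p}.
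\]
Lemma~\ref{lem:isolated}, with $b=\mathbf 1$ and $\omega=\gamma$, now gives
\[
\|\Pi'e_j\|\le\frac{2\tau+2\eta/\gamma}{\sqrt p}\le\frac1{2k}\qquad\text{for every }j .
\]
The trace of the projection $\Pi'$ is $\sum_j\|\Pi'e_j\|^2<1$, so $\Pi'=0$. Then $q=k$ in this round, a contradiction.

\paragraph{The final weights isolate the clusters.}
When the loop exits, the polar decomposition of $U$ gives an isometry $U_0$ with $\|U-U_0\|\le\zeta$. Thus $\|\widehat J-U_0^*MU_0\|\le4\zeta$. We use the following form of the Davis--Kahan theorem \citep[Corollary~1]{yu2015}. If the eigenvalues of a symmetric matrix are $\gamma$-separated, then a symmetric perturbation of norm $s$ moves each unit eigenvector, up to sign, by at most $2^{3/2}s/\gamma$.

It follows that the eigenvectors $v^1,\dots,v^k$ of $\widehat J$ can be ordered and signed so that
\[
\|Uv^j-e_j\|\le13\zeta/\gamma\le\sqrt p/4.
\]
The mean of the weight $Uv^j$ is then at least $3\sqrt p/4$, so line 9 chooses this sign. For every $\theta$, the weighted population loss $\ip{Uv^j}{F(\theta)}$ is within $13\zeta/\gamma$ of $\sqrt{\pi_j}\,F^j(\theta)$. The trained model therefore satisfies
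\[
F^j(\widehat\theta_j)-\inf_\theta F^j(\theta)\le\frac{27\zeta}{\gamma\sqrt p}\le\varepsilon .
\]
This completes the proof. \qed

\section{Proof of Corollary~\ref{cor:linear}}
Run line 1 of Algorithm~\ref{alg:main} with $\gamma=\delta\sigma p\Delta^2/(8k^2)$. By Lemma~\ref{lem:probe} with $\nu=\Delta$, the probe separates all pairs by $\gamma$ with probability at least $1-2\delta$. Condition on the probe and on $\pi$, and apply Theorem~\ref{thm:weak} to fresh workers, with $p/2$ in place of $p$. None of the accuracy parameters depends on $d$, so the number of workers is linear in $d$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{prf:lower}

Take $|\X|=100(mn)^2+100k(mn+K)+d$. Draw $2^d+k/2$ independent, uniformly random functions $\X\to\{\pm1\}$. The first $2^d$ and their negations are \emph{decoys}. The other $k/2$ and their negations are $h_1,\dots,h_k$. The class $\Hc$ consists of all of them. The oracle breaks ties in favor of decoys, and then by a fixed order on $\{\pm1\}^\X$. It suffices to prove the bound on average over this construction.

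In this section, $w\cdot g=\sum_xw(x)g(x)$, and $|w|_1,|w|_2$ are the unnormalized norms. Put $D=\lfloor d/10\rfloor\ge d/20$. For a query $w$, let $a$ be the $D$-th largest value of $|w(x)|$, and let $w'$ be $w$ clipped to $[-a,a]$. Define
\[
t(w)=|w-w'|_1+\tfrac13\sqrt D\,|w'|_2 .
\]

\begin{lemma}\label{lem:decoy}
For every $w$, a uniformly random $g\in\{\pm1\}^\X$ satisfies $\Prob(w\cdot g\ge t(w))\ge2^{-d/2}$.
\end{lemma}

We prove the lemma in Appendix~\ref{prf:decoy}. The $mn$ sampled inputs are distinct with probability at least $0.99$, and we condition on this. Consider the \emph{decoy run}, in which the algorithm receives the true data but the oracle maximizes over the decoys only. We show that it usually coincides with the true run, and that its output is useless.

\paragraph{Some decoy reaches the threshold.}
Let $\mathcal B$ be the event that, for some query $w$ of the decoy run, every decoy has $w\cdot g<t(w)$. Add one more independent random decoy and its negation. On $\mathcal B$, Lemma~\ref{lem:decoy} applied to the first such query shows that this changes the run with probability at least $2^{-d/2}$.

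Conversely, consider the run with all $2^d+1$ pairs. Deleting a pair can change this run only if that pair is the sole source of some oracle answer. At most $Q$ pairs have this property. The pairs are exchangeable, so deleting the last one changes the run with probability at most $Q2^{-d}$. Hence $\Prob(\mathcal B)\le Q2^{-d/2}$.

\paragraph{No true model exceeds the threshold.}
Condition on the inputs, the labels, the decoys and the algorithm's randomness. This determines the decoy run. The labels are uniform whatever the cluster identities are, so the identities remain independent and uniform.

Fix $j$. On the points of one worker, $h_j$ equals that worker's labels with probability $1/k$, and their negations with probability $1/k$. Otherwise it is uniformly random there. These restrictions are independent across workers, and $h_j$ is independently uniform on the unsampled points.

We use the inequality
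\begin{equation}\label{eq:cosh}
1+\tfrac2k(\cosh s-1)\le\exp(s^2/\log k).
\end{equation}
For $|s|\ge\log k$, it holds because the left side is at most $e^{|s|}$. For $|s|\le\log k$, monotonicity of $(\cosh s-1)/s^2$ in $|s|$ gives $\frac2k(\cosh s-1)\le s^2(1-1/k)^2/\log^2k\le s^2/\log k$.

Fix a query $w$. Let $Z$ be one worker's contribution to $w'\cdot h_j$, and let $L$ be the sum of $w'(x)^2$ over its points. The inner product of $w'$ with its labels has magnitude at most $\sqrt{nL}$. By \eqref{eq:cosh} and $n\ge\log k$,
\[
\E e^{\lambda Z}\le e^{\lambda^2L/2}\Big(1+\tfrac2k\big(\cosh(\lambda\sqrt{nL})-1\big)\Big)\le\exp\Big(\frac{\lambda^2L}{2}\cdot\frac{3n}{\log k}\Big).
\]
Thus $w'\cdot h_j$ is sub-Gaussian with variance proxy $3n|w'|_2^2/\log k$. Since $w\cdot h_j\le|w-w'|_1+w'\cdot h_j$, we get
\[
\Prob\big(w\cdot h_j>t(w)\big)\le\Prob\big(w'\cdot h_j>\tfrac13\sqrt D\,|w'|_2\big)\le k^{-D/(54n)} .
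\]
(If $w'=0$, the probability is zero.) Take a union bound over $j$ and over the queries. The two runs then differ with probability at most
\[
Q2^{-d/2}+Qk^{1-D/(54n)}\le2Qk^{1-d/(1080n)}.
\]

\paragraph{The decoy run fails.}
Its output $V$ is independent of the values of $h_j$ on the unsampled points. Splitting $h_j$ into its sampled and unsampled parts gives $\E\|\Pi h_j\|^2\le2(mn+K)/|\X|$ in $L^2(\mu)$. If $\dist(h_j,V)\le\frac12$, then $\|\Pi h_j\|^2\ge\frac34$. By Markov's inequality and a union bound, this happens for some $j$ with probability at most $0.03$. Adding the failure probabilities proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:decoy}}\label{prf:decoy}
Call the $D$ coordinates with largest $|w(x)|$ the head, and the others the tail. Let $s$ be the Euclidean norm of $w$ on the tail, and let $Y$ be the tail's contribution to $w\cdot g$. Then $|w'|_2\le\sqrt Da+s$. With probability at least $2^{-D}$, independently of $Y$, the function $g$ agrees with the signs of $w$ on the head. In that case $w\cdot g=|w-w'|_1+Da+Y$. It therefore suffices that $Da+Y\ge\frac13(Da+\sqrt Ds)$.

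If $s\le2\sqrt Da$, this follows from $Y\ge0$, which has probability at least $1/2$.

Otherwise, every squared tail weight is at most $s^2/(4D)$. We can then split the tail greedily into $D$ blocks, each of squared norm at least $s^2/(2D)$. A Rademacher sum $Y'$ satisfies $\E Y'^4\le3(\E Y'^2)^2$. By the Paley--Zygmund inequality and symmetry, each block contributes at least half its norm with probability at least $3/32$. If all blocks do so, then $Y\ge\sqrt Ds/(2\sqrt2)\ge\sqrt Ds/3$.

In both cases the total probability is at least $(3/64)^D\ge2^{-5D}\ge2^{-d/2}$. \qed

\end{document}
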